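# Fast Separation of Smooth Low-Rank Data from Worst-Case Locally Sparse Errors, up to the Breakdown Point 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Local smoothness improves robust PCA in practice, but the published guarantees for correlated total variation models concern random corruption and only match those for low rank alone. We show that smoothness removes the rank from the worst-case corruption limit. Pixels are grouped into blocks and bands into windows. An adversary corrupts a fraction $\alpha$ of each block in each band, and of each window at each pixel. Suppose that every vector in the column and row spaces of the data is within relative distance $\varepsilon$ of its local average. If $\alpha<1/4$ and $\varepsilon\le\sqrt{1-4\alpha}/51$, a deterministic algorithm converges linearly to the clean matrix and is stable under dense noise. It needs no incoherence, no condition number bound, and no rank restriction beyond the one that smoothness implies. The value $1/4$ and the square-root rate near it are optimal. With spatial smoothness alone, and a row space that does not concentrate on few bands, a second algorithm tolerates a smaller fraction that is also independent of the rank. By contrast, for suitable image sizes, any fixed convex regularizer with an $\ell_1$ data term, with or without a rank constraint, tolerates only $O(\varepsilon^{-2}r^{-1/2})$ on such data of rank at most $r$.

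## Introduction

Robust principal component analysis (RPCA) recovers a matrix $X_0$ of low rank $r$ from $Y=X_0+S_0$, where $S_0$ is sparse. Many of its models have the form

$$\min_X\ g(X)+\|Y-X\|_1\quad\text{s.t.}\quad \operatorname{rank}X\le R, \tag{1}$$

with $g$ convex and the rank constraint possibly vacuous. When $g$ is a suitable multiple of the nuclear norm, (1) corrects a constant fraction of randomly placed errors in an incoherent matrix (Candès et al. 2011).

Errors in arbitrary positions are harder. The standard guarantees allow a fraction $O(1/(\mu r))$ of each row and column, where $\mu$ is the incoherence parameter (Hsu, Kakade, and Zhang 2011; Netrapalli et al. 2014; Cherapanamjeri, Gupta, and Jain 2017). Incoherence alone permits no more. Subspace tracking relaxes one of the two fractions under further statistical assumptions (Narayanamurthy and Vaswani 2018).

Hyperspectral images and videos are also locally smooth. This prior has been expressed by adding total variation to $g$ (He et al. 2015), and by the correlated total variation (CTV), which is the nuclear norm of the gradient (Peng et al. 2022; Wang et al. 2023). Hu et al. (2026) observed that the representative coefficients $U$ in a factorization $X=UV^\top$, $V^\top V=I$, are themselves smooth images. Their RCCTV model applies CTV to $U$. Since $\|\nabla_iU\|_*=\|\nabla_iX\|_*$, it is an instance of (1).

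The recovery theorems stated for CTV and RCCTV assume random supports and have the same bounds as ordinary RPCA. Peng et al. (2025) note the same lack of improvement for more general transforms. The RCCTV theorem also concerns the global minimizer of a nonconvex problem, which its fast solver is not shown to reach. We therefore ask: *can a fast algorithm provably use local smoothness to correct errors that low rank alone cannot, and how many?*

| Result | Error positions | Fraction | Assumption on $X_0$ |
|---|---|---|---|
| Candès et al. (2011) | random | constant | incoherent |
| CTV, RCCTV | random | constant | incoherent gradients |
| Netrapalli et al. (2014) | arbitrary, bounded per row and column | $c/(\mu r)$ | incoherent |
| Theorem 1 | arbitrary, bounded locally | any $\alpha<1/4$ | sufficiently smooth in both modes |
| Theorem 2 | arbitrary, bounded locally | independent of $r$ | spatially smooth, spread row space |

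Table 1: Recovery guarantees. The local bound is defined in the next section. It is stronger than a bound on whole rows and columns.

We take the observation of Hu et al. as a hypothesis on the singular subspaces. On each small tile, a matrix is the sum of an additive table $a_p+c_j$ and an interaction term. Medians decode additive tables. Low rank determines the interaction from the additive part, and smoothness makes that dependence contractive, however ill-conditioned the matrix is. Alternating the two steps recovers the matrix.

Our contributions are as follows.

- **Sharp guarantee.** For data that are sufficiently smooth in both modes, we determine which local corruption fractions can be corrected (Theorems 1 and 3).
- **Fast algorithms.** We give two deterministic methods that converge linearly from a zero start. For bounded block sizes, an iteration costs $O(nBR)$ operations for $n$ pixels and $B$ bands. The second method replaces spectral smoothness by a spread condition (Theorem 2).
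- **Separation.** On the same class of data, no fixed model (1), including RCCTV, has a tolerance independent of the rank (Theorem 4).

**Notations.** Data are $n\times B$ matrices, and $R$ is a known bound with $\operatorname{rank}X_0\le R\le\min(n,B)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The pseudoinverse of $Z$ is $Z^+$.

Fix a partition of the pixels into *blocks* and a partition of the bands into *windows*. A *tile* is a block times a window. Let $A\in\mathbb R^{n\times n}$ and $W\in\mathbb R^{B\times B}$ be the orthogonal projectors that average over blocks and over windows. Put $\bar A=I-A$ and $\bar W=I-W$.

## Representative Coefficient Filtering

We present the model, then the guarantees, then the algorithms. All proofs are in the Supplementary Material.

### Separation Model

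We observe

$$Y=X_0+S_0+N,$$

where $N$ is arbitrary dense noise or model error.

A *spatial line* is one block in one band. A *spectral line* is one window at one pixel. A matrix is **$(\alpha_1,\alpha_2)$-sparse** if its support occupies at most a fraction $\alpha_1$ of every spatial line and at most a fraction $\alpha_2$ of every spectral line. Within this budget, the positions and values of $S_0$ are arbitrary and may depend on $X_0$.

**Assumption 1 (Subspace Smoothness).** *$X_0$ is spatially $\varepsilon$-smooth if $\|\bar Au\|\le\varepsilon\|Au\|$ for all $u$ in its column space. It is spectrally $\varepsilon$-smooth if $\|\bar Wv\|\le\varepsilon\|Wv\|$ for all $v$ in its row space.*

The spatial condition says that every linear combination of the representative coefficient images is smooth. It does not involve the singular values. It does not imply incoherence, since the indicator of one block satisfies it with $\varepsilon=0$. Smoothness in both modes bounds the rank by the number of blocks and by the number of windows, so the rank can be proportional to $\min(n,B)$.

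For $\varepsilon=0$, the singular spaces lie in known subspaces, as in RPCA with side information (Chiang, Hsieh, and Dhillon 2016; Feng and Wang 2020). For $\varepsilon>0$, the data carry unknown fine detail that must be recovered as well.

Some condition on the row space is unavoidable. If it contains a coordinate vector, one entry of $X_0$ can be changed with no change of rank and an arbitrarily small change of the column space. The following condition can replace spectral smoothness.

**Assumption 2 (Spread).** *$X_0$ is $(\sigma,\delta)$-spread, with $\sigma,\delta\in(0,1)$, if $\|v_T\|\le(1-\delta)\|v\|$ for every $v$ in its row space and every set $T$ containing at most a fraction $\sigma$ of each window.*

**Proposition 1.**

*(a) Let the blocks be $w\times w$ squares, and let $\nabla_1,\nabla_2$ be the spatial differences. If $\|\nabla_1u\|^2+\|\nabla_2u\|^2\le\omega^2\|u\|^2$ on the column space and $w\omega\le1$, then $X_0$ is spatially $w\omega$-smooth.*

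*(b) Let the spectrum be constant on each region of a partition of the image. If at most a fraction $f<1$ of each region lies in blocks that meet another region, then $X_0$ is spatially $\sqrt{f/(1-f)}$-smooth.*

*(c) A spectrally $\varepsilon$-smooth matrix is $\big(\frac1{4(1+\varepsilon^2)},\frac1{8(1+\varepsilon^2)}\big)$-spread.*

*(d) Take a single window and $\kappa<1$. A uniformly random row space of dimension at most $\kappa B$ is $(\sigma,\delta)$-spread with probability at least $1-2e^{-cB}$, where $\sigma,\delta,c>0$ depend only on $\kappa$.*

Part (b) shows that sharp edges are allowed.

### Recovery Guarantee

**Theorem 1.** *Let $\alpha_1<1/2$ and $\alpha_2<1/4$, and put $\theta=\sqrt{(1-2\alpha_1)(1-4\alpha_2)}$. Suppose that $S_0$ is $(\alpha_1,\alpha_2)$-sparse and that $X_0$ is $\varepsilon$-smooth in both modes, where $0<\varepsilon\le\theta/36$. Then the iterates of Algorithm 1 satisfy*

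$$\|X^{(t)}-X_0\|\le2^{-t}\|X_0\|+\frac8\theta\|N\|,\qquad t\ge1. \tag{2}$$

*An iteration costs $O(nB(R+m))$ operations, where $m$ is the largest block size.*

When $N=0$, the limit is exactly $X_0$. Running the algorithm on $Y^\top$ exchanges the two modes. Hence sufficiently smooth data can be recovered throughout the region

$$\max(\alpha_1,\alpha_2)<\tfrac12,\qquad\min(\alpha_1,\alpha_2)<\tfrac14. \tag{3}$$

The next theorem allows $\varepsilon$ to be large. It asks only that block averaging retain a fraction $1/K^2$ of the energy of each vector in the column space.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that $X_0$ is spatially $\varepsilon$-smooth and $(\sigma,\delta)$-spread, and put $K=\sqrt{1+\varepsilon^2}$. If $S_0$ is $(\alpha_1,\alpha_2)$-sparse with*

$$\alpha_1\le c\,\delta^8/K^2,\qquad\alpha_2\le\sigma\delta^2/300,$$

*then the iterates of Algorithm 2 satisfy*

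$$\|X^{(t)}-X_0\|\le(1-\delta/2)^t\|X_0\|+2200\,K\delta^{-3}\|N\|. \tag{4}$$

*An iteration costs $O(nBR)$ operations.*

By Proposition 1(c), every finite degree of smoothness in both modes gives a positive tolerance that depends on neither rank nor size. By Proposition 1(d), the same holds with high probability for spatially smooth data with a random row space of dimension up to $\kappa B$, for any fixed $\kappa<1$.

### Algorithms

Both algorithms use one subroutine. It computes representative coefficients and keeps their smooth combinations.

**Filter$(Z,\eta)$.**

1. Find $\hat V$ with at most $R$ orthonormal columns such that
$$\|AZ(I-\hat V\hat V^\top)\|\le\sqrt2\min_{\operatorname{rank}Z'\le R}\|AZ-Z'\|. \tag{5}$$
2. Put $\hat U=Z\hat V$. Let the columns of $Q$ be an orthonormal basis of the positive eigenspace of $\hat U^\top(\eta^2A-\bar A)\hat U$.
3. Return $V=\hat VQ$ and $U=ZV$. If $Q$ is empty, products through it are zero.

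Frequent Directions with $2R$ rows achieves (5) deterministically in $O(nBR)$ operations (Ghashami et al. 2016, Theorems 1.2 and 1.5). Step 2 is an eigenproblem of size at most $R$, counted as $O(R^3)$ operations. Selecting components by smoothness is related to the maximum noise fraction transform (Green et al. 1988) and to penalized functional PCA (Rice and Silverman 1991).

Call a matrix *additive* if it has the form $a_p+c_j$ on every tile. Every matrix $Z$ is the orthogonal sum of an additive matrix and its *interaction* $\bar AZ\bar W$. Define an additive matrix $\operatorname{Med}(Z)$ on each tile $I\times J$ by

$$d_{pq}=\operatorname*{med}_{j\in J}(Z_{pj}-Z_{qj}),\quad a_p=\frac1{|I|}\sum_{q\in I}d_{pq},\quad c_j=\operatorname*{med}_{p\in I}(Z_{pj}-a_p),$$

and $\operatorname{Med}(Z)_{pj}=a_p+c_j$. The median of an even number of values is the midpoint of the middle two. With linear-time selection, this costs $O(nBm)$ operations. Averaged pairwise medians are classical in robust analysis of variance (Doksum 1967). Identifiable outlier patterns in a single additive table were studied by Terbeck and Davies (1998), and we claim no novelty for the fractions $1/2$ and $1/4$ in that case.

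**Algorithm 1.** Set $\Gamma^{(0)}=0$. For $t=1,2,\dots$:

1. $L^{(t)}=\operatorname{Med}(Y-\Gamma^{(t-1)})$.
2. $(U,V)=\operatorname{Filter}(L^{(t)}W,\,2\varepsilon)$.
3. $\Gamma^{(t)}=\bar AU(AU)^+L^{(t)}\bar W$ and $X^{(t)}=L^{(t)}+\Gamma^{(t)}$.

Step 3 is a stabilized skeleton formula (Goreinov, Tyrtyshnikov, and Zamarashkin 1997). Cai, Cai, and Zhang (2016) also stabilize such a formula by bounding a regression matrix. Algorithm 1 does not need to know $\alpha_1$ or $\alpha_2$.

**Algorithm 2.** Set $X^{(0)}=0$, $s=\delta/10$, $k=1+\lceil2/s^2\rceil$ and $\eta^2=6K^2/s^2-1$. The *budget* of a line of length $\ell$ is $b=\lfloor\alpha_1\ell\rfloor$ if it is spatial and $b=\lfloor\alpha_2\ell\rfloor$ if it is spectral. For $t=1,2,\dots$:

1. In every line, mark the $kb$ largest entries of $|Y-X^{(t-1)}|$, breaking ties arbitrarily. Let $F$ be the set of entries marked in both of their lines.
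2. Let $M$ equal $X^{(t-1)}$ on $F$ and $Y$ elsewhere.
3. $(U,V)=\operatorname{Filter}(M,\eta)$ and $X^{(t)}=UV^\top$.

Step 1 is a local version of the sorting estimator of Yi et al. (2016).

## Phase Transition in Sparsity and Rank

**Influence of sparsity.** The following obstruction applies to every algorithm.

**Theorem 3.** *Let all blocks have size $m$ and all windows size $m'$, both multiples of four. Let $\alpha_1m$ and $\alpha_2m'$ be positive integers. Fix $\varepsilon>0$ and put $K^2=1+\varepsilon^2$. Suppose that*

$$\text{(a) }\max(\alpha_1,\alpha_2)\ge\frac1{2K^2}\qquad\text{or}\qquad\text{(b) }\min(\alpha_1,\alpha_2)>\frac1{4K^2}.$$

*Then there are distinct rank-one matrices $X,X'$, both $\varepsilon$-smooth in both modes, and $(\alpha_1,\alpha_2)$-sparse $S,S'$ with $X+S=X'+S'$. If $\alpha_1\ge1/(2K^2)$, both matrices can also be taken $(1/4,1/3)$-spread.*

Thus no $\varepsilon>0$ suffices outside the region (3). For $\alpha_1=\alpha_2$ and small $\varepsilon$, let $\alpha^*(\varepsilon)$ be the supremum of the fractions that can be corrected for all partitions. Theorems 1 and 3 give

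$$\frac14-648\,\varepsilon^2\ \le\ \alpha^*(\varepsilon)\ \le\ \frac1{4(1+\varepsilon^2)},$$

so $\alpha^*(\varepsilon)=1/4-\Theta(\varepsilon^2)$. The order $K^{-2}$ in Theorem 2 is also optimal.

**Influence of rank.** The local budget alone does not explain the gain over $1/(\mu r)$. Split every block and every window into $d$ equal classes, and put a one wherever the pixel class equals the band class. This matrix has rank $d$ and $\mu=1$, and it is itself $(1/d,1/d)$-sparse. So without smoothness, recovery already fails at the fraction $1/r$.

Models of the form (1) retain a dependence on the rank even on smooth data.

**Theorem 4.** *Let $d\ge2$ be an integer, let $0<\varepsilon\le1$, and let $R\ge r\ge100d^2/\varepsilon^4$. Suppose that the blocks have a common size and the windows have a common size, both multiples of $d$. Suppose also that the numbers of blocks and of windows are powers of two, each at least $r$. Then for every convex $g:\mathbb R^{n\times B}\to\mathbb R$ there are a matrix $X_0$ of rank at most $r$, $\varepsilon$-smooth in both modes, and a $(1/d,1/d)$-sparse $S_0$, such that $X_0$ does not solve (1) for $Y=X_0+S_0$.*

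This covers the nuclear norm, its sum with total variation, CTV and RCCTV, with any weights chosen before $Y$ is seen.

## Conclusion

For matrices whose singular subspaces are sufficiently smooth, worst-case locally sparse errors can be corrected throughout the optimal region (3). The algorithm is fast, and its guarantee does not depend on rank, coherence or conditioning. A smaller rank-independent tolerance holds under spatial smoothness and spread.

The model excludes errors that fill a whole line, such as dead pixels or large occlusions. Components that violate the smoothness assumption must be counted in $N$. The numerical constants are conservative, especially in Theorem 2, and we report no experiments.

## Supplementary Material

### Properties of the Filter

For $(U,V)=\operatorname{Filter}(Z,\eta)$, write $\hat P=\hat V\hat V^\top$, $\Pi=VV^\top$ and $\hat G=\bar AU(AU)^+$. The choice of $Q$ has three consequences.

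**(F1)** For $c\ne0$ we have $\|\bar AUc\|<\eta\|AUc\|$. Hence $AU$ has full column rank, $\|\hat G\|_{\rm op}\le\eta$, $\hat G=\hat GA$, and $(\hat GAZ-\bar AZ)\Pi=0$.

**(F2)** The discarded eigenvalues are nonpositive, so $\eta\|AZ(\hat P-\Pi)\|\le\|\bar AZ(\hat P-\Pi)\|$.

**(F3)** Among orthogonal projectors $\Pi'$ with range inside that of $\hat P$, the quantity $(1+\eta^2)\|AZ\Pi'\|^2-\|Z\Pi'\|^2$ is largest at $\Pi'=\Pi$, where it equals the sum of the positive eigenvalues.

### Proof of Theorem 1

**Lemma 1.** *Let $L$ be additive, and let $S$ be $(\alpha_1,\alpha_2)$-sparse with $\alpha_1<1/2$ and $\alpha_2<1/4$. For every $E$,*

$$\|\operatorname{Med}(L+S+E)-L\|\le3\|E\|/\theta.$$

*Proof.* Suppose that $z_i=z+e_i$ for all but a fraction $\beta<1/2$ of the indices $i\le\ell$. At least $\ell/2$ of the values lie weakly on each side of the median. So at least $(1/2-\beta)\ell$ uncorrupted indices satisfy $|e_i|\ge|\operatorname{med}_iz_i-z|$. Therefore

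$$(\operatorname{med}_iz_i-z)^2\le\frac{2}{(1-2\beta)\ell}\sum_ie_i^2. \tag{6}$$

Put $\delta_1=1-2\alpha_1$ and $\delta_2=1-4\alpha_2$. First assume $E=\bar AE\bar W$, and restrict all matrices to one tile of size $m\times m'$. The row and column sums of $E$ then vanish. Write $L_{pj}=a^0_p+c^0_j$ with $\sum_pa_p^0=0$.

The matrix $\Delta_{pq}=d_{pq}-(a_p^0-a_q^0)$ is skew-symmetric. A difference of two rows is corrupted in at most a fraction $2\alpha_2$ of its entries, so (6) gives

$$\|\Delta\|^2\le\frac2{\delta_2m'}\sum_{p,q,j}(E_{pj}-E_{qj})^2=\frac{4m}{\delta_2m'}\|E\|^2.$$

Let $f=a-a^0=\Delta\mathbf 1/m$. Skew-symmetry gives $\sum_pf_p=0$. It also gives $\|\Delta\|_{\rm op}^2\le\|\Delta\|^2/2$, because the nonzero singular values occur in pairs. Hence $m'\|f\|^2\le2\|E\|^2/\delta_2$.

Let $h=c-c^0$. Applying (6) to each column gives

$$m\|h\|^2\le\frac2{\delta_1}\sum_{p,j}(E_{pj}-f_p)^2=\frac2{\delta_1}\big(\|E\|^2+m'\|f\|^2\big).$$

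The squared error on the tile is therefore

$$m'\|f\|^2+m\|h\|^2\le\Big(\frac2{\delta_2}+\frac2{\delta_1}+\frac4{\delta_1\delta_2}\Big)\|E\|^2\le\frac8{\theta^2}\|E\|^2.$$

Summing over tiles gives the same bound for the whole matrix.

For general $E$, absorb its additive part $E_a$ into $L$. The error is then at most $\|E_a\|+\sqrt8\,\|\bar AE\bar W\|/\theta$. By Cauchy–Schwarz, this is at most $\sqrt{1+8/\theta^2}\,\|E\|\le3\|E\|/\theta$. ∎

The next lemma supplies the contraction.

**Lemma 2.** *Let $X_0$ have rank at most $R$ and be $\varepsilon$-smooth in both modes, with $0<\varepsilon\le1/11$. Put $\Gamma_0=\bar AX_0\bar W$ and $L_0=X_0-\Gamma_0$. For every $L$, the matrix $\hat G$ from $\operatorname{Filter}(LW,2\varepsilon)$ satisfies*

$$\|\hat GL\bar W-\Gamma_0\|\le6\varepsilon\|L-L_0\|.$$

*Proof.* As $u$ ranges over the column space, the map $Au\mapsto\bar Au$ is well defined and has norm at most $\varepsilon$. Extend it by zero on the orthogonal complement, and do the same for the row space. This gives $G_1,G_2$ of operator norm at most $\varepsilon$ with $\bar AX_0=G_1AX_0$ and $X_0\bar W=X_0WG_2$. With $C=AX_0W$ and $D=\bar AX_0W$, we obtain

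$$D=G_1C,\qquad AX_0\bar W=CG_2,\qquad\Gamma_0=DG_2. \tag{7}$$

Let $E=L-L_0$. Put $E_1=AEW$, $E_2=\bar AEW$, $E_3=AE\bar W$ and $e_i=\|E_i\|$, so that $\sum_ie_i^2\le\|E\|^2$. The two parts of the filter's input are

$$\tilde C=ALW=C+E_1,\qquad\tilde D=\bar ALW=D+E_2.$$

The matrix $\Delta=\tilde D-G_1\tilde C=E_2-G_1E_1$ has norm at most $e_2+\varepsilon e_1$.

By (F2),

$$2\varepsilon\|\tilde C(\hat P-\Pi)\|\le\|\tilde D(\hat P-\Pi)\|\le\varepsilon\|\tilde C(\hat P-\Pi)\|+\|\Delta\|.$$

Thus $\varepsilon\|\tilde C(\hat P-\Pi)\|\le\|\Delta\|$. Since $\operatorname{rank}C\le R$, (5) gives $\|\tilde C(I-\hat P)\|\le\sqrt2e_1$.

Consider $T=\hat G\tilde C-\tilde D=(\hat G-G_1)\tilde C-\Delta$. By (F1), $T\Pi=0$ and $\|\hat G-G_1\|_{\rm op}\le3\varepsilon$. Hence

$$\|T\|\le3\varepsilon\|\tilde C(I-\Pi)\|+\|\Delta\|\le4\|\Delta\|+3\sqrt2\,\varepsilon e_1\le4e_2+9\varepsilon e_1.$$

Finally, $\hat G=\hat GA$ and (7) give

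$$\hat GL\bar W-\Gamma_0=\hat GE_3+(\hat GC-D)G_2=\hat GE_3+(T-\hat GE_1+E_2)G_2.$$

The norm of this matrix is at most $\varepsilon(2e_3+5e_2+11\varepsilon e_1)\le\sqrt{30}\,\varepsilon\|E\|$. ∎

To prove the theorem, put $\gamma_t=\|\Gamma^{(t)}-\Gamma_0\|$ and $\zeta=\|N\|$. We have

$$Y-\Gamma^{(t-1)}=L_0+S_0+(\Gamma_0-\Gamma^{(t-1)}+N).$$

Lemmas 1 and 2 give

$$\|L^{(t)}-L_0\|\le\frac3\theta(\gamma_{t-1}+\zeta),\qquad\gamma_t\le\frac{18\varepsilon}\theta(\gamma_{t-1}+\zeta)\le\frac{\gamma_{t-1}+\zeta}2.$$

By (7), $\gamma_0\le\varepsilon^2\|X_0\|$, so induction gives $\gamma_t\le2^{-t}\varepsilon^2\|X_0\|+\zeta$. Therefore

$$\|X^{(t)}-X_0\|\le\frac4\theta(\gamma_{t-1}+\zeta)\le\frac{8\varepsilon^2}\theta2^{-t}\|X_0\|+\frac8\theta\zeta.$$

Since $8\varepsilon^2\le\theta$, this proves (2). The medians cost $O(nBm)$ operations. The filter and the factored product in Step 3 cost $O(nBR)$. ∎

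### Proof of Theorem 2

Let $P$ project onto the row space of $X_0$. For a projector $\Pi'$, write $\Pi'^\perp=I-\Pi'$. Spatial smoothness gives $\|X_0Z\|\le K\|AX_0Z\|$ for every matrix $Z$.

**Lemma 3.** *Let $0<s<1$, $\eta^2=6K^2/s^2-1$ and $M=X_0+E$. The output of $\operatorname{Filter}(M,\eta)$ satisfies*

$$\|UV^\top-X_0\|\le\|EP\|+3s\|E\|+10Ks^{-2}\|AE\|.$$

*Proof.* Put $e=\|E\|$, $\nu=\|AE\|$ and $\tau^2=6K^2/s^2$. By (F3), $\Pi$ minimizes

$$\begin{aligned}\Phi(\Pi')&=\tau^2\|AM\Pi'^\perp\|^2-\|M\Pi'^\perp\|^2+e^2\\&=\tau^2\|AM\Pi'^\perp\|^2+\|E\Pi'\|^2-\|X_0\Pi'^\perp\|^2-2\langle X_0\Pi'^\perp,E\rangle\end{aligned}$$

over projectors with range inside that of $\hat P$.

*Lower bound at $\Pi$.* Let $x=\|X_0\Pi^\perp\|$. From $x\le K(\|AM\Pi^\perp\|+\nu)$ we get $\tau^2\|AM\Pi^\perp\|^2\ge3x^2/s^2-\tau^2\nu^2$. Also $2xe\le x^2/s^2+s^2e^2$. Since $\|M\Pi-X_0\|^2=\|E\Pi\|^2+x^2$ and $2/s^2-1\ge1$,

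$$\Phi(\Pi)\ge\|M\Pi-X_0\|^2-\tau^2\nu^2-s^2e^2. \tag{8}$$

*A competitor.* Take a compact singular value decomposition $\hat PP=\sum_i\lambda_iw_iv_i^\top$, so that $Pw_i=\lambda_iv_i$. Let $\Pi_0$ project onto the span of those $w_i$ with $\lambda_i^2\ge1-s^2$. Then

$$\|P^\perp\Pi_0\|_{\rm op}\le s,\qquad P\Pi_0^\perp P\preceq s^{-2}P\hat P^\perp P. \tag{9}$$

For the second inequality, complete the $v_i$ to an orthonormal basis of the range of $P$, with $\lambda_i=0$ for the added vectors. In this basis $P\hat P^\perp P$ is diagonal with entries $1-\lambda_i^2$. The matrix $P\Pi_0^\perp P$ has the same entries at the selected indices. At the others it has entry $1$, and there $1-\lambda_i^2>s^2$.

By (5), $\|AX_0\hat P^\perp\|\le(1+\sqrt2)\nu\le2.5\nu$. With (9) this gives $\|AX_0\Pi_0^\perp\|\le2.5\nu/s$. Hence

$$\|X_0\Pi_0^\perp\|\le2.5K\nu/s,\qquad\|AM\Pi_0^\perp\|\le3.5\nu/s,\qquad\|E\Pi_0\|\le\|EP\|+se.$$

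Bounding the cross term as before,

$$\Phi(\Pi_0)\le(\|EP\|+se)^2+s^2e^2+80K^2\nu^2/s^4.$$

Combining this with (8) and $\Phi(\Pi)\le\Phi(\Pi_0)$ yields

$$\|M\Pi-X_0\|^2\le(\|EP\|+se)^2+2s^2e^2+86K^2\nu^2/s^4.$$

Take square roots and use $UV^\top=M\Pi$. ∎

To prove the theorem, take $c=1/(3\cdot10^{10})$. The hypotheses become $\alpha_1\le s^8/(300K^2)$ and $\alpha_2\le\sigma s^2/3$. Since $s\le1/10$, we have $k+1\le3/s^2$. In particular $kb$ never exceeds the length of a line.

Let $\Omega$ be the support of $S_0$, and put $H=X^{(t-1)}-X_0-N$. The residual $Y-X^{(t-1)}$ equals $S_0-H$, and

$$M=X_0+N+E',\qquad E'=H_{F\cup\Omega}+(S_0-H)_{\Omega\setminus F},$$

where a subscript denotes restriction to a set of entries.

Consider a line with budget $b\ge1$. At least $(k-1)b$ of its marked entries are uncorrupted, and their residuals are entries of $-H$. So each unmarked residual has square at most $\|H_{\rm line}\|^2/((k-1)b)$. The line contains at most $b$ corrupted entries, and lines with $b=0$ contain none. Every entry of $\Omega\setminus F$ is unmarked in one of its two lines. Summing over both families of lines gives

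$$\|(S_0-H)_{\Omega\setminus F}\|^2\le\frac2{k-1}\|H\|^2\le s^2\|H\|^2.$$

Thus $\|E'\|\le(1+s)\|H\|$.

The matrix $E'$ is supported on $F\cup\Omega$, so it is $(3\alpha_1/s^2,\,3\alpha_2/s^2)$-sparse. Cauchy–Schwarz on each spatial line gives

$$\|AE'\|\le\frac{\sqrt{3\alpha_1}}s\|E'\|\le\frac{s^3}{10K}\|E'\|.$$

A row $z$ of $E'$ is supported on a set $T$ as in Assumption 2. For every unit vector $v$ in the row space, $\langle z,v\rangle=\langle z,v_T\rangle\le(1-\delta)\|z\|$. Hence $\|E'P\|\le(1-10s)\|E'\|$.

Lemma 3 with $E=E'+N$ now gives

$$\begin{aligned}\|X^{(t)}-X_0\|&\le(1-6s)(1+s)\|H\|+(1+3s+10Ks^{-2})\|N\|\\&\le(1-5s)\|X^{(t-1)}-X_0\|+11Ks^{-2}\|N\|.\end{aligned}$$

Iterating with $s=\delta/10$ proves (4). Marking costs $O(nB)$ operations by linear-time selection, and the rest costs $O(nBR)$. ∎

### Proof of Theorem 3

It suffices to find $X,X'$ whose difference is a sum of two $(\alpha_1,\alpha_2)$-sparse matrices. If $u$ is the indicator of a fraction $f$ of every block, then $\|u\|^2=\|Au\|^2/f$. A vector satisfies the spatial condition exactly when $\|u\|\le K\|Au\|$.

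(a) By symmetry, assume $\alpha_1\ge1/(2K^2)$. Decreasing $\alpha_1$ if necessary, assume $\alpha_1\le1/2$. Let $u$ indicate $2\alpha_1m$ pixels of every block, and let $\mathbf e$ indicate one band. Take

$$X=u\mathbf 1^\top,\qquad X'=u(\mathbf 1+t\mathbf e)^\top.$$

Both are spatially $\varepsilon$-smooth. For small $t\ne0$, both are spectrally $\varepsilon$-smooth and $(1/4,1/3)$-spread, because $\|\mathbf 1_T\|\le\|\mathbf 1\|/2$ for the relevant sets $T$. Their difference lies in one band. Split its support equally in each block.

(b) Replace each $\alpha_i$ by $\min(\alpha_i,1/4)$, which preserves the hypothesis. Choose disjoint pixel sets $I_1,\dots,I_4$, each containing $\alpha_1m$ pixels of every block. Let $u$ indicate their union. Let $u'$ be $1$ on $I_1\cup I_2$, $-1$ on $I_3\cup I_4$, and $0$ elsewhere. Define band sets $J_1,\dots,J_4$ and vectors $v,v'$ in the same way, using $\alpha_2$.

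For small $t\ne0$, the matrices $(u\pm tu')(v\pm tv')^\top$ are $\varepsilon$-smooth in both modes, since $(1+t^2)/(4\alpha_i)\le K^2$. Their difference $2t(u'v^\top+uv'^\top)$ has support

$$\big((I_1\cup I_2)\times(J_1\cup J_2)\big)\cup\big((I_3\cup I_4)\times(J_3\cup J_4)\big).$$

Its restrictions to $\bigcup_iI_i\times J_i$ and to the rest of this set are both $(\alpha_1,\alpha_2)$-sparse. ∎

### Proof of Theorem 4

Split each block and each window into $d$ equal classes. Write $[p]$ and $[j]$ for the classes of pixel $p$ and band $j$. Hadamard matrices provide orthogonal block-constant sign vectors $\phi_1,\dots,\phi_r$ and orthogonal window-constant sign vectors $\psi_1,\dots,\psi_r$. They remain orthogonal when restricted to any one class.

Put $\omega=\varepsilon/2$. For $\xi\in\{\pm1\}^d$ and $\chi\in\{\pm1\}$, define the rank-one matrix

$$\Delta_i(\xi,\chi)_{pj}=\chi\,\phi_i(p)(1+\omega\xi_{[p]})\,\psi_i(j)(1+\omega\chi\xi_{[j]}).$$

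Consider any sum $Z_\ell=\sum_{i\le\ell}\Delta_i(\xi^i,\chi^i)$. A vector in its column space has the form $u^0+\omega u^1$, where $u^0=\sum_ic_i\phi_i$ and $u^1(p)=\sum_ic_i\xi^i_{[p]}\phi_i(p)$. Orthogonality on each class gives $\|u^1\|=\|u^0\|$. So $Z_\ell$ is spatially $\omega/(1-\omega)$-smooth, and hence $\varepsilon$-smooth. The same argument applies to its rows. The left factors of the summands are orthogonal, so

$$\|Z_\ell\|_1\le\sqrt{nB}\,\|Z_\ell\|\le(1+\omega)^2\sqrt\ell\,nB\le\tfrac94\sqrt\ell\,nB. \tag{10}$$

The mean $H_i$ of $\Delta_i$ over independent uniform signs has entries $\omega^2\phi_i(p)\psi_i(j)\mathbf 1\{[p]=[j]\}$. It is $(1/d,1/d)$-sparse, has rank $d$, and satisfies $\|H_i\|_1=\omega^2nB/d$.

Suppose that the clean matrix solves (1) in every instance allowed by the theorem. Start from $Z_0=0$, and let $i\le\ell:=r-d$. For the clean matrix $Z_{i-1}$ and the error $H_i$, the observation itself is feasible in (1). Therefore

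$$g(Z_{i-1}+H_i)\ge g(Z_{i-1})+\|H_i\|_1.$$

By convexity, some choice of signs in $\Delta_i$ gives $g(Z_i)\ge g(Z_{i-1}+H_i)$. Choosing the signs successively, we obtain $g(Z_\ell)-g(0)\ge\ell\varepsilon^2nB/(4d)$.

Now take the clean matrix $Z_\ell$ with no error, and compare it with $0$. This gives $g(Z_\ell)-g(0)\le\|Z_\ell\|_1$. By (10), $\ell\le81d^2/\varepsilon^4$. This contradicts $\ell=r-d\ge99d^2/\varepsilon^4$. ∎

### Proof of Proposition 1

(a) The case $w=1$ is trivial. Otherwise, the Laplacian of the $w\times w$ grid has spectral gap $4\sin^2(\pi/2w)\ge4/w^2$. Summing over blocks gives $\|\bar Au\|^2\le(w\omega/2)^2\|u\|^2$. Then $\|Au\|^2\ge\frac34\|u\|^2$, and the claim follows.

(b) Every $u$ in the column space is constant on regions. So $\bar Au$ vanishes outside the blocks that meet several regions. Those blocks carry at most a fraction $f$ of $\|u\|^2$. Hence $\|\bar Au\|^2\le f\|u\|^2$.

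(c) Put $K^2=1+\varepsilon^2$ and $\sigma=1/(4K^2)$. Then

$$\|v_{T^c}\|\ge\|Wv\|-\|Wv_T\|\ge(K^{-1}-\sqrt\sigma)\|v\|=\frac{\|v\|}{2K}.$$

Thus $\|v_T\|\le(1-1/(8K^2))\|v\|$.

(d) Represent the row space as the range of a standard Gaussian matrix $G\in\mathbb R^{B\times r}$. For an $\ell\times r$ Gaussian matrix with $\ell\ge r$, each of the bounds $\sigma_{\min}\ge\sqrt\ell-\sqrt r-x$ and $\sigma_{\max}\le\sqrt\ell+\sqrt r+x$ fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek 2001, Theorem II.13).

Put $t=(1-\sqrt\kappa)/3$. Choose $\sigma$ so small that $\sqrt{1-\sigma}\ge1-t$ and $\sigma\log(e/\sigma)\le t^2/4$. There are at most $e^{t^2B/4}$ sets $T$ of size at most $\sigma B$. So with probability at least $1-2e^{-t^2B/4}$, we have $\|G\|_{\rm op}\le3\sqrt B$ and $\sigma_{\min}(G_{T^c})\ge t\sqrt B$ for all of them. Then $\|v_{T^c}\|\ge t\|v\|/3$ on the row space, and $\delta=t^2/18$ works. ∎
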